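# Sharp Thresholds for Replication Robust Data Valuation and the Uniqueness of Volume and Polar Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume of a data matrix values data without a validation set, but copying rows inflates it without bound. The robust volume of Xu et al. bounds this inflation with a grid, at the price of continuity and of independence from the feature coordinates. We determine when such a price must be paid. We consider all continuous, monotone and submodular valuations whose ranking of datasets is unaffected by invertible linear changes of the features. In every dimension $d\ge2$, the attainable robustness is governed by one number, the polynomial rate $s$ at which value saturates. If $s=0$, which covers every unbounded valuation, replication robustness is impossible, and volume gives the *unique* least inflatable ranking. For every $s>0$, we construct a valuation under which exact copies are worthless. Optimal robustness to *noisy* copies is attainable exactly when $s\ge1$. At $s=1$ it forces a *unique* ranking, that of the polar volume, which measures worst-case estimation error under bounded label noise.

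## 1 Introduction

Data providers who are paid according to a valuation have a reason to copy their data. Xu et al. [17] proposed the volume $\mathrm{Vol}(X)=\det(X^\top X)^{1/2}$ as a validation free valuation and observed that it rewards copying. Indeed, submitting every row $c$ times multiplies it by $c^{d/2}$. Their *robust volume* (RV) merges the points in each cube of a grid. However, RV jumps when a point crosses into an empty cube, and its ranking depends on how the features are encoded. They left more elaborate forms of replication, and the best compromise between diversity and robustness, as future work.

Both losses matter in a marketplace. A jump can be exploited by a slightly perturbed copy. Dependence on the encoding forces the providers to agree on coordinates, much as they previously had to agree on a validation set. We therefore ask whether *any* valuation can keep the structural properties of log-volume and still resist replication.

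The answer depends on how quickly the valuation approaches its supremum on increasingly informative data. We measure this by a *saturation exponent* $s$ (Sec. 2) and prove the following:

- **Impossibility, and uniqueness of volume** (Sec. 3). If $s=0$, then $c$-fold copying inflates every dataset at least at the rate $c^{d/2}$. A valuation that is no more inflatable than volume must rank all datasets exactly as volume does. We do not assume that it depends on the data only through $X^\top X$.
- **A matching construction** (Sec. 4.1). For every $s>0$, some valuation with the same structural properties ignores exact copies.
- **A second threshold, and uniqueness of polar volume** (Sec. 4.2). Optimal robustness to noisy copies requires $s\ge1$, and exactly one ranking attains it at $s=1$.

## 2 Problem Setting and Notations

Fix $d\ge2$. A *dataset* $X$ is a finite multiset of row vectors spanning $\mathbb R^d$, also viewed as a matrix. Unions are unions of multisets, and $X^{(c)}$ contains $c$ copies of each row. We write $I$ for the dataset of standard basis vectors $e_1,\dots,e_d$ and $|L|$ for the Lebesgue measure of a set $L$.

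**Definition 1 (Admissible Valuation).** *A nonconstant real function $u$ on datasets is admissible if, for all datasets $X,X'$ and points $x,y$:*

- *(A1) $u$ is continuous in the entries for each number of rows, and $u(X\cup 0)=u(X)$;*
- *(A2) $u(X\cup x)\ge u(X)$;*
- *(A3) $u(X\cup x)-u(X)\ge u(X\cup y\cup x)-u(X\cup y)$;*
- *(A4) $u(X)\ge u(X')$ implies $u(XA)\ge u(X'A)$ for every invertible $A$.*

Log-volume is admissible. Axioms (A2) and (A3) are the monotonicity and submodularity studied in [17]. A zero row says nothing about a linear model, and replacing $X$ by $XA$ only reparametrizes such a model.

Every admissible valuation can be expressed in units of volume. Both propositions below are proved in Appendix A.1.

**Proposition 1 (Equivalent Volume).** *Let $u$ be admissible. Then $\Psi(t):=u(e^{t/d}I)$ is continuous and strictly increasing, and $u=\Psi(\log V)$ for a unique function $V>0$. This $V$ satisfies (A1), (A2), $V(I)=1$ and $V(XA)=|\det A|\,V(X)$.*

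Thus $V(X)$ is the volume of a square dataset that is worth as much as $X$. We measure inflation by ratios of $V$, so it depends only on the ranking. Following [17], $V$ is *replication robust* at $X$ if $\sup_cV(X^{(c)})<\infty$.

**Definition 2 (Saturation Exponent).** *If $u$ is unbounded above, set $s(u):=0$. Otherwise, set*
$$s(u):=\sup\{\sigma\ge0:\ \sup u-\Psi(t)=O(e^{-\sigma t})\text{ as }t\to\infty\}.$$

For example, $-V^{-s}$ has exponent $s$. Let $h_\sigma(t):=(1-e^{-\sigma t})/\sigma$ for $\sigma>0$, and $h_0(t):=t$.

**Proposition 2 (Saturation vs. Submodularity).** *If $u$ is admissible and $s(u)\le\sigma<\infty$, then $h_\sigma(\log V)$ satisfies (A3).*

## 3 Slow Saturation Entails Unbounded Inflation

**Theorem 1 (Volume Is the Unique Least Inflatable Valuation).** *Let $u$ be admissible with $s(u)=0$.*

1. *For every dataset $X$, every $d\times d$ submatrix $B$ of $X$ and every $c\ge1$,*
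$$V(X^{(c)})\ge(c/8)^{d/2}\,|\det B|.$$
2. *If $V(X^{(c)})\le c^{d/2}V(X)$ for all $X$ and $c\in\{2,3\}$, then $V=\mathrm{Vol}$.*

By part 1, enough copies of any dataset outrank any other dataset. Applying part 1 to the powers of $c$ also gives
$$\sup_X\frac{V(X^{(c)})}{V(X)}\ge c^{d/2}\qquad\text{for every }c.$$
The inflation of volume is therefore the smallest possible in this class, and by part 2 no other ranking matches it.

The proof (Appendix A.2) shows that $\log V$ obeys several inequalities known for the entropy of sums of independent random variables. Part 2 is then a central limit argument carried out with these inequalities alone.

## 4 Achieving Robustness through Saturation

### 4.1 Exact Replication

Deleting duplicates before computing volume is discontinuous. We instead discount each point by a small power of its distance to the other points, and then integrate over all choices of coordinates.

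Fix $\eta\in(0,1/2]$. For $y\in\mathbb R^d$, let
$$\Omega_y:=\{(z,\varepsilon)\in\mathbb R^d\times(0,\infty):\ \|z-y\|<\varepsilon<\|z\|/2\}.$$
Let $\lambda$ be the measure with density $\eta\,\varepsilon^{\eta-1}\|z\|^2/|B_\varepsilon|$, where $B_\varepsilon$ is a ball of radius $\varepsilon$. For a finite multiset $Y$, put $q(Y):=\lambda(\bigcup_{y\in Y}\Omega_y)$.

**Definition 3 (Softly Deduplicated Volume).**
$$\mathcal Z(X):=\int_{\mathbb R^{d\times d}}e^{-q(XW)}\,dW,\qquad V_\eta(X):=\big(\mathcal Z(I)/\mathcal Z(X)\big)^{1/d}.$$

**Theorem 2 (Any Polynomial Saturation Suffices).** *For every $s>0$ there is $\eta_0(d,s)>0$ such that, for $\eta\le\eta_0$, the valuation $-V_\eta^{-s}$ is admissible with exponent $s$ and equivalent volume $V_\eta$. Copying rows leaves it unchanged. As $\eta\to0$, $V_\eta(X)$ tends to the volume of the distinct rows of $X$.*

The proof is in Appendix A.3. Note that $\eta_0$ does not depend on the number of rows. Theorems 1 and 2 together show that replication robustness is attainable exactly when $s>0$.

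### 4.2 Noisy Replication

Let $K(X)$ be the convex hull of the rows of $X$ and their negatives. A point $z$ is an *$\varepsilon$-noisy copy* of a row $x$ if $z-x\in\varepsilon K(X)$. Equivalently, $|(z-x)w|\le\varepsilon\|Xw\|_\infty$ for every linear model $w$.

The rows of $(1+\varepsilon)X$ are such copies, so no admissible valuation can keep the inflation below $(1+\varepsilon)^d$.

**Definition 4 (Optimal Noise Robustness).** *An admissible valuation is optimally noise robust if, for some $\varepsilon>0$, we have $V(X\cup Z)\le(1+\varepsilon)^dV(X)$ for every $X$ and every finite multiset $Z$ of $\varepsilon$-noisy copies of its rows.*

**Lemma 1 (Noisy Copies vs. Mixtures).** *An admissible valuation is optimally noise robust if and only if $V(X\cup z)=V(X)$ for all $X$ and $z\in K(X)$. In that case, the bound in Definition 4 holds for every $\varepsilon$.*

Such a valuation thus also ignores synthetic points obtained by mixing existing ones.

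**Definition 5 (Polar Volume).** *Let $L(X):=\{w:\|Xw\|_\infty\le1\}$ and $\mathrm{PV}(X):=2^d/|L(X)|$.*

**Theorem 3 (Threshold for Noisy Replication).** *If $u$ is admissible and optimally noise robust, then $s(u)\ge1$. If moreover $s(u)=1$, then $V=\mathrm{PV}$. Conversely, for each $s\ge1$, the valuation $-\mathrm{PV}^{-s}$ is admissible and optimally noise robust, with exponent $s$.*

Lemma 1 and Theorem 3 are proved in Appendix A.4.

## 5 Examples and Discussion

**Learning performance.** The axioms mention neither labels nor noise, yet both extremal rankings are exact measures of estimation error. Let $y=Xw^*+\xi$.

- If $\xi$ is standard Gaussian, the least squares confidence ellipsoid has measure proportional to $1/\mathrm{Vol}(X)$.
- Suppose only that $\|\xi\|_\infty\le1$, which allows copies to share their noise. The set $C$ of parameters consistent with $y$ satisfies $(C-C)/2\subseteq L(X)$. The Brunn–Minkowski inequality gives $|C|\le2^d/\mathrm{PV}(X)$, with equality when $\xi=0$.

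PV can be approximated in randomized polynomial time by volume computation [5].

**The admissible class is large.** For independent uniform $\xi_i\in[-1,1]$, the differential entropy of $\sum_i\xi_ix_i$ is admissible with $s=0$, its submodularity being known from [10]. For each $p>0$, the function $-\int e^{-\|Xw\|_p^p}\,dw$ is admissible with $s=1$.

**The hypotheses matter.** Unbounded valuations that ignore copies exist if we drop continuity (log-volume of the distinct rows), (A3) (the function $\log\mathrm{PV}$) or (A4) (the function $q$). One also exists for $d=1$, namely $\log\max_i|x_i|$.

## 6 Related Work

Data Shapley [7] relies on a validation set. The work of [17] removed that reliance and bounded the inflation of one particular measure. Our results concern every valuation satisfying (A1)–(A4). They do not constrain coordinate-dependent measures such as RV or the Vendi score, whose submodularity is studied in [1]. The works of [2, 9] treat replication and false names in the *payment rule*, whereas we study the value being divided. Other axioms for diversity, based on pairwise distances, appear in [11].

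The closest characterization of a Gram determinant is that of Chen et al. [3], who score reliability and use an invariance similar to (A4). It corresponds to the square case of Proposition 1. Invariance alone does not determine $V$ on tall matrices, as the examples above show. Haberl and Parapatits [8] characterize polar volume, among other functionals, using an exact inclusion–exclusion identity. Theorem 3 needs only the inequality (A3) in its place. The criterion $|L(X)|$ itself is known from bounded-error experiment design [12].

Several steps in our proofs have classical models. Inequality (4) is the rotation step used for Gaussian optimality, as in [6]. Inequality (5) is an analogue of Stam's inequality [15] in the form given by Rioul [13], and (6) is an analogue of Ruzsa's triangle inequality [14]. The contraction in Appendix A.3 resembles the one used for Lewis weights [4].

## 7 Conclusion and Future Work

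Within the admissible class, robustness to exact copies is attainable precisely for $s>0$, and optimal robustness to noisy copies precisely for $s\ge1$. Volume and polar volume are the unique extremal rankings at the two thresholds. We do not know the threshold for the weaker requirement that noisy copies cause merely bounded inflation. We also have no efficient algorithm for $V_\eta$.

# A Proofs and Derivations

Throughout, $f:=\log V$. By telescoping, (A3) also holds with finite multisets in place of $x$ and $y$.

## A.1 Equivalent Volume and Saturation

***Proof of Proposition 1.*** If $R^2=I$, then (A4) turns either inequality between $u(X)$ and $u(XR)$ into the opposite one, so $u(XR)=u(X)$. Every elementary shear is a product of two such matrices. Hence they generate all matrices of determinant $\pm1$, and $u(XA)$ depends on $A$ only through $|\det A|$.

Suppose $\Psi$ takes some value twice. By (A4) it is periodic, so it has a maximizer. By (A4) again, every point is a maximizer. The continuous function $\Psi$ is therefore constant or strictly monotone.

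If datasets $X_k$ have a fixed number of rows and entries tending to $0$, then (A1) and (A2) give
$$\limsup_k u(X_k)\le\lim_k u(I\cup X_k)=\Psi(0).\tag{1}$$
So $\Psi$ is not strictly decreasing.

Suppose $\Psi$ is constant, say $0$. Given $y\ne0$, scale the direction of $y$ by $\sqrt\varepsilon$ and one orthogonal direction by $1/\sqrt\varepsilon$. This map has determinant $1$ and makes all entries of $\varepsilon I\cup y$ of size $O(\sqrt\varepsilon)$. By (1), $\limsup_{\varepsilon\to0}u(\varepsilon I\cup y)\le0$. Every dataset $X$ contains a basis, so
$$0\le u(X)\le u(\varepsilon I\cup X)\le\sum_{y\in X}u(\varepsilon I\cup y).$$
Letting $\varepsilon\to0$ shows that $u$ is constant, a contradiction.

Thus $\Psi$ is strictly increasing. For a basis $B\subseteq X$, we have $u(X)\ge\Psi(\log|\det B|)$. By (1) and (A4), $u(X)\le\Psi(1-d\log\varepsilon)$ for small $\varepsilon$. So $f:=\Psi^{-1}\circ u$ is well defined, and the stated properties follow from the axioms. $\square$

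***Proof of Proposition 2.*** An increasing concave function of a monotone submodular function is submodular, so it suffices to treat $\sigma=s:=s(u)$. Let $a,b,a',b'$ be the values of $f$ at $X$, $X\cup x$, $X\cup y$, $X\cup y\cup x$. Applying (A3) to all rescalings of these datasets gives
$$\Psi(t+b)-\Psi(t+a)\ge\Psi(t+b')-\Psi(t+a')\qquad\text{for all }t.$$
With $k:=\mathbb 1_{[a,b]}-\mathbb 1_{[a',b']}$, we must show that $\int k(r)e^{-sr}dr\ge0$. Suppose instead that it equals $-2\theta<0$.

If $\Psi$ is unbounded above, then $s=0$. Integrating the display over $t\in[0,T]$ shows that $-\int k(r)\Psi(T+r)\,dr$ is bounded above as $T\to\infty$. Since $a'\ge a$ and $\Psi$ increases, this quantity is at least $2\theta\Psi(T+a)$, a contradiction.

If $\Psi$ is bounded above, then $\int_0^\infty e^{\rho\tau}d\Psi(\tau)$ is finite for $\rho<s$ and infinite for $\rho>s$. Let $k$ vanish outside $[-R,R]$, let $T\ge2R$, and put
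$$\chi(t):=\exp(st-\varepsilon|t-T|+\varepsilon T).$$
For a small $\varepsilon>0$ independent of $T$, we have $\int k(r)\chi(\tau-r)\,dr\le-\theta\chi(\tau)$ for all $\tau$. The first display says that $\int k(\tau-t)\,d\Psi(\tau)\ge0$. Multiply it by $\chi(t)$ and integrate over $t\ge0$. Fubini's theorem applies because $\int_0^\infty\chi\,d\Psi<\infty$. The range $\tau\le R$ contributes a constant $C$ independent of $T$, so
$$\theta\int_R^Te^{(s+\varepsilon)\tau}\,d\Psi(\tau)\le C.$$
Letting $T\to\infty$ gives a contradiction. $\square$

## A.2 Slow Saturation Entails Unbounded Inflation

Here $f$ is submodular by Proposition 2. For a finite multiset $Y$ of reals, not all zero, define
$$g(Y):=f(\{ye_1:y\in Y\}\cup e_2\cup\dots\cup e_d).$$
This function is continuous, monotone and submodular, and it ignores zeros. It satisfies $g(1)=0$ and $g(tY)=g(Y)+\log|t|$. We regard a vector $Xv$ as the multiset of its entries. When we describe a dataset in the plane of $e_1,e_2$, the rows $e_3,\dots,e_d$ are understood to be appended.

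**Lemma 2 (Entropy-like Inequalities).** *For every $v\neq0$,*
$$f(X\cup Z)-f(X)\ge g(Xv\cup Zv)-g(Xv).\tag{2}$$
*Moreover,*
$$f(X)\le\textstyle\sum_jg(Xe_j),\tag{3}$$
*with equality if every row lies on a coordinate axis. Finally, writing $g(Z\mid Y):=g(Y\cup Z)-g(Y)$,*
$$2g(Y)+\log2\le g(Y\cup Y)+g(Y\cup-Y),\tag{4}$$
$$g\big((y+y')^{(m)}\mid Y\cup Y'\big)\le g(y^{(m)}\mid Y)+g(y'^{(m)}\mid Y').\tag{5}$$

***Proof.*** Let $B_j:=\{Te_i:i\ne j\}$. Divide the coordinates other than $j$ by $T$ and use (A1). As $T\to\infty$, this gives
$$f(X\cup B_j)-(d-1)\log T\to g(Xe_j).$$
Likewise, $f(X\cup TI)-d\log T\to0$.

For (2), a change of coordinates reduces to $v=e_1$. Submodularity bounds the left side below by $f(X\cup Z\cup B_1)-f(X\cup B_1)$. Now let $T\to\infty$.

For (3), let $T\to\infty$ in the submodular inequality
$$f(X\cup TI)-f(X)\ge\textstyle\sum_j\big[f(X\cup TI)-f(X\cup B_j)\big].$$
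If all rows lie on the axes, start with one nonzero row per axis. Adding the remaining rows of axis $j$ and using (2) with $v=e_j$, for each $j$ in turn, gives the reverse inequality.

For (4), the dataset $Ye_1\cup Ye_2$ has $f=2g(Y)$. Apply $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ and then (3).

For (5), take $X=Ye_1\cup Y'e_2$ and let $Z$ consist of $m$ copies of $ye_1+y'e_2$. Bound $f(X\cup Z)-f(X)$ above by (3), and below by (2) with $v=e_1+e_2$. $\square$

***Proof of Theorem 1, part 1.*** Let $a(n):=g(1^{(n)})$ and $b(n):=g(1^{(n)}\cup(-1)^{(n)})$. Since $b(1)\ge0$, (4) gives $b(2^k)\ge\frac k2\log2$.

Let $X$ contain $n$ copies each of $e_1$, $e_2$ and $e_1+e_2$. By (3), $f(X)\le2a(2n)$. The subset $(e_1+e_2)^{(n)}\cup e_1$ has $f=a(n)$. By (2) with $v=e_1-e_2$, the remaining rows add at least $b(n)$. Hence
$$a(n)+b(n)\le2a(2n).\tag{6}$$
Induction gives $a(2^k)\ge(\frac k2-1)\log2$, and monotonicity gives $a(c)\ge\frac12\log(c/8)$. For an invertible submatrix $B$, the equality case of (3) yields
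$$f(X^{(c)})\ge f(B^{(c)})=\log|\det B|+d\,a(c).\qquad\square$$

***Proof of Theorem 1, part 2.*** The hypothesis extends to all $c=2^i3^j$. For these $c$, the equality case of (3) gives
$$g(Y^{(c)})\le g(Y)+\tfrac12\log c.\tag{7}$$

*Step 1: Passing to infinitely many copies.* Let $\mu$ be a positive measure with finite spanning support. Let $\mu_t$ be the dataset with $\lceil t\mu(x)\rceil$ copies of each support point $x$. Define
$$F(\mu):=\inf_{t>0}\big[f(\mu_t)-\tfrac d2\log t\big].$$
This is finite by part 1. It is also the limit as $t\to\infty$. To see this, fix $t_0$ and let $c$ be the least number $2^i3^j\ge t/t_0$. Then $\mu_t\subseteq(\mu_{t_0})^{(c)}$, and $ct_0/t\to1$ because $\log2/\log3$ is irrational.

Define $G(\mu)$ for measures on $\mathbb R$ in the same way, using $g$ and $\frac12\log t$. By monotonicity, any multiplicities asymptotic to $t\mu(x)$ give the same limits. So $F$ and $G$ inherit monotonicity, submodularity, the scaling rules, (2) and (5). In addition,
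$$F(t\mu)=F(\mu)+\tfrac d2\log t,\qquad G(t\mu)=G(\mu)+\tfrac12\log t.\tag{8}$$

The function $m\mapsto G(\mu+m\delta_y)$ is nondecreasing and midpoint concave, hence concave. Let $\varphi_\mu(y)\in[0,\infty]$ be its right derivative at $0$. This is finite when $\mu(y)>0$. It is nonincreasing in $\mu$, and $\varphi_{t\mu}=\varphi_\mu/t$.

Comparison with $(1\pm\varepsilon)\mu$ shows that these derivatives are continuous in the masses when the support is fixed. So $G$ is $C^1$ in the positive masses, and the same argument applies to $F$. From (5),
$$\varphi_{\mu+\mu'}(y+y')\le\varphi_\mu(y)+\varphi_{\mu'}(y').\tag{9}$$
In particular, for every positive integer $n$,
$$\varphi_\mu(ny)\le n\varphi_{\mu/n}(y)=n^2\varphi_\mu(y).\tag{10}$$

*Step 2: Splitting an atom preserves $G$.* For $y\ne0$, consider
$$\nu_\tau:=\rho+(1-\tau)m\,\delta_{ny}+\tau mn^2\delta_y,\qquad0\le\tau\le1,$$
where $m>0$ and $\rho\ge0$. By (10), $G(\nu_\tau)$ is nondecreasing on $(0,1)$. At the endpoints, we use
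$$G(\nu_\tau)\ge G((1-\tau)\nu_0),\qquad G(\nu_\tau)\le G(\nu_1)+(1-\tau)m\,\varphi_{\nu_1}(ny).$$
The last derivative is finite by (10). Hence $G(\nu_0)\le G(\nu_1)$.

Now split each atom of $\rho$ in the same way. The final measure is $\nu_0$ with positions divided by $n$ and masses multiplied by $n^2$. By (8), its value is $G(\nu_0)$. No split decreased $G$, so $G(\nu_0)=G(\nu_1)$.

It follows that $m\delta_y$ can be replaced by $mr^{-2}\delta_{ry}$ for any rational $r>0$. For $\mu$ with rational support, put $P:=\sum_{y>0}\mu(y)y^2$ and $N:=\sum_{y<0}\mu(y)y^2$. Then
$$G(\mu)=G(P\delta_1+N\delta_{-1}).$$
For $p\in(0,1]$, let $\pi_p:=p\delta_1+(1-p)\delta_{-1}$ and $J(p):=\varphi_{\pi_p}(1)$. If $P>0$ and $y>0$ is rational, then
$$\varphi_\mu(y)=\frac{y^2}{P+N}\,J\Big(\frac P{P+N}\Big).\tag{11}$$

*Step 3: Signs do not matter.* Differentiating (8) gives $J(1)=\frac12$. Since $G$ is invariant under reflection, it also gives $J(\frac12)=\frac12$.

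Apply (9) to the measures $\theta\pi_p$ and $(1-\theta)\pi_{p'}$, with $y=\theta$ and $y'=1-\theta$ for rational $\theta\in(0,1)$. By (11),
$$J(\theta p+(1-\theta)p')\le\theta J(p)+(1-\theta)J(p').$$
Since $J$ is continuous on $(0,1)$, it is convex on $(0,1]$.

Let $X$ be a rational dataset with distinct nonzero rows $x_i$. Put $v_i:=(X^\top X)^{-1}x_i^\top$ and $\ell_i:=x_iv_i=\|Xv_i\|^2$, so that $\sum_i\ell_i=d$. Let $p_i$ be the fraction of $\|Xv_i\|^2$ contributed by positive entries. By (2) and (11), the derivative of $F$ in the mass of $x_i$, at unit masses, is at least $\ell_iJ(p_i)$. By (8), these derivatives sum to $d/2$. Hence
$$\textstyle\sum_i\ell_i\big(J(p_i)-\frac12\big)\le0.$$

For the vertices of a regular pentagon centered at the origin,
$$p_i=\tfrac25(1+2\cos^272^\circ)<0.48.$$
Take a rational perturbation of the pentagon that keeps all five $p_i$ below $\frac12$. The appended rows $e_3,\dots,e_d$ have $p_i=1$ and contribute zero to the sum. So $J(p_0)\le\frac12$ for some $p_0<\frac12$. Convexity and $J(\frac12)=J(1)=\frac12$ now force $J=\frac12$ on $[p_0,1]$.

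Integrate (11) in $P$ over the range $P\ge N>0$, and use reflection for $N\ge P>0$. With $\kappa:=G(\pi_{1/2})$, we obtain
$$G(\mu)=\tfrac12\log(P+N)+\kappa\tag{12}$$
for every $\mu$ with rational support and $P,N>0$.

To cover $PN=0$, it suffices to show that $G(\delta_1)=\kappa$. Monotonicity and (12) give $G(\delta_1)\le\kappa$. For rational $\varepsilon>0$ and any integer $t\ge1$,
$$\kappa\le G(\delta_1+\delta_{-\varepsilon})\le g\big(1^{(t)}\cup(-\varepsilon)^{(t)}\big)-\tfrac12\log t.$$
Letting $\varepsilon\to0$ and then $t\to\infty$ gives $\kappa\le G(\delta_1)$.

*Step 4: Returning to finite datasets.* Let $D(Y):=g(Y)-\log\|Y\|_2$ for rational $Y$. Since $G$ is an infimum, (12) gives $D(Y)\ge\kappa$. By (4) and (7), $D(Y)\le D(Y\cup-Y)$. Iterating this gives
$$D(Y)\le\lim_kD\big((Y\cup-Y)^{(2^k)}\big)=\kappa.$$
So $D$ is constant and equals $D(1)=0$. By continuity, $g(Y)=\log\|Y\|_2$ for all $Y$.

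Applying (3) to $X(X^\top X)^{-1/2}$ gives $f\le\log\mathrm{Vol}$. Conversely, (2) with $v=(X^\top X)^{-1}x^\top$ gives
$$f(X\cup x)-f(X)\ge\tfrac12\log\big(1+x(X^\top X)^{-1}x^\top\big)=\log\frac{\mathrm{Vol}(X\cup x)}{\mathrm{Vol}(X)}.$$
Adding rows one at a time to a basis yields $f\ge\log\mathrm{Vol}$. $\square$

## A.3 Exact Replication

Constants in this subsection depend only on $d$. We write $\alpha\approx\beta$ for $|\alpha-\beta|\le C\eta\beta$, and assume $C\eta\le\frac12$.

**Lemma 3 (Marginal Value under $q$).** *If $r$ is the distance from $y$ to $Y\cup\{0\}$, then $q(Y\cup y)-q(Y)\approx\|y\|^2r^\eta$.*

***Proof.*** The case $r=0$ is clear. For $\varepsilon<r/3$, every $z$ with $\|z-y\|<\varepsilon$ gives a point $(z,\varepsilon)$ that lies in $\Omega_y$ and in no $\Omega_{y'}$ with $y'\in Y$. The mean of $\|z\|^2$ over this ball lies between $\|y\|^2$ and $\|y\|^2+\varepsilon^2$. Since $r\le\|y\|$, these scales contribute
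$$\|y\|^2(r/3)^\eta+O(\eta r^{2+\eta})=(1+O(\eta))\|y\|^2r^\eta.$$

For $\varepsilon\ge r/3$, let $y'\in Y\cup\{0\}$ be nearest to $y$. A newly covered point has $\|z-y\|<\varepsilon\le\|z-y'\|$, which confines $z$ to a fraction $O(r/\varepsilon)$ of the ball. Also, $\|z\|<2\|y\|$ on $\Omega_y$. These scales contribute at most
$$O(\|y\|^2)\int_{r/3}^\infty\eta\,r\,\varepsilon^{\eta-2}\,d\varepsilon=O(\eta\|y\|^2r^\eta).\qquad\square$$

***Proof of Theorem 2.*** As the measure of a union, $q$ is monotone and submodular, and it ignores copies and zeros. Lemma 3 gives $\lambda(\Omega_y\setminus\Omega_{y'})\le2\|y\|^2\|y-y'\|^\eta$, so $q$ is continuous. It also gives
$$\tfrac12\max_{y\in Y}\|y\|^{2+\eta}\le q(Y)\le2\sum_{y\in Y}\|y\|^{2+\eta}.$$
Hence $\mathcal Z$ is finite and continuous, and $\mathcal Z(XA)=|\det A|^{-d}\mathcal Z(X)$. If $X'$ consists of the distinct rows of $X$, then $q(XW)\to\|X'W\|_F^2$ as $\eta\to0$ for invertible $W$. Dominated convergence gives $V_\eta(X)\to\mathrm{Vol}(X')$. Only (A3) remains.

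*Step 1: Reduction to a correlation bound.* Fix $X,x,y$. Form a random dataset $S$ from $X$ by adding $x$ with probability $a$ and, independently, $y$ with probability $b$. Put
$$Q(W):=\mathbb E\,q(SW),\qquad H(a,b):=\int e^{-Q}\,dW.$$
With subscripts denoting derivatives, $Q_a,Q_b\ge0$ and $Q_{ab}\le0$. It suffices to prove $(H^{s/d})_{ab}\ge0$ on $[0,1]^2$, that is, $HH_{ab}\ge(1-s/d)H_aH_b$. This follows from
$$\int e^{-Q}\int Q_aQ_be^{-Q}\ \ge\ \Big(1-\frac sd\Big)\int Q_ae^{-Q}\int Q_be^{-Q}.\tag{13}$$

*Step 2: Normalization.* List the rows of $X$, followed by $x$ and $y$, as $z_1,z_2,\dots$. Telescoping Lemma 3 and taking expectations gives
$$Q\approx\sum_k\beta_k(W)\|z_kW\|^2,\qquad Q_a\approx\beta_x(W)\|xW\|^2,\qquad Q_b\approx\beta_y(W)\|yW\|^2.$$
Each $\beta$ is a nonnegative combination, with coefficients independent of $W$, of $\eta$-th powers of nearest neighbor distances. So it depends only on $P=WW^\top$, and
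$$\sigma_{\min}(U)^\eta\,\beta(W)\le\beta(WU)\le\sigma_{\max}(U)^\eta\,\beta(W),\tag{14}$$
where $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values.

For $P\succ0$, the matrix $M(P):=\sum_k\beta_kz_k^\top z_k$ is positive definite, since the first occurrence of each nonzero row of $X$ has $\beta_k>0$. The positive definite cone is complete in Thompson's metric $\min\{t\ge0:e^{-t}P\preceq P'\preceq e^tP\}$ [16]. By (14), the map $P\mapsto M(P)^{-1}$ contracts this metric by the factor $\eta/2$. Let $P$ be its fixed point and substitute $W=P^{1/2}U$.

If $Q_a$ or $Q_b$ vanishes identically, (13) is trivial. Otherwise, we may multiply each by a positive constant without affecting (13). Since $P^{1/2}M(P)P^{1/2}=I$, we can thus arrange that
$$Q=\omega_0(U)\|U\|_F^2,\qquad Q_a=\omega_1(U)\|\theta U\|^2,\qquad Q_b=\omega_2(U)\|\theta'U\|^2,$$
where $\theta,\theta'$ are unit vectors and
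$$(1-C\eta)\,\sigma_{\min}(U)^\eta\le\omega_i(U)\le(1+C\eta)\,\sigma_{\max}(U)^\eta.$$
These bounds do not depend on $X,x,y,a,b$, and they tend to $1$ almost everywhere as $\eta\to0$.

*Step 3: A uniform Gaussian limit.* For $\eta\le\eta_1:=1/(d^2+7)$, all four integrands in (13) are at most
$$4(1+\|U\|_F)^6\exp\big(-\tfrac12\|U\|_F^2\min\{1,\sigma_{\min}(U)\}^{\eta_1}\big).$$
This function is integrable. Indeed, on a shell $R\le\|U\|_F\le2R$ with $R\ge1$, the set where $\sigma_{\min}<R^{-1/\eta_1}$ has measure $O(R^{d^2-1-1/\eta_1})$, because some row is within $\sqrt d\,\sigma_{\min}$ of the span of the others. On the rest of the shell, the exponential is at most $e^{-R/2}$.

By dominated convergence, the four integrals approach their values at $\omega_i\equiv1$, uniformly in $X,x,y,a,b$. Under the probability density proportional to $e^{-\|U\|_F^2}$, both $\|\theta U\|^2$ and $\|\theta'U\|^2$ have mean $d/2$, and their covariance is $\frac d2\langle\theta,\theta'\rangle^2\ge0$. Hence (13) holds once $\eta\le\eta_0(d,s)$. $\square$

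## A.4 Noisy Replication

***Proof of Lemma 1.*** Suppose Definition 4 holds, and put $\zeta:=1+\varepsilon$. Fix $z\in K(X)$ and a row $x$ of $X$. Define
$$z_k:=x+(\zeta^k-1)z,\qquad X_0:=X,\qquad X_k:=\zeta^kX\cup z_k\quad(k\ge1).$$
Since $K(X_k)\supseteq\zeta^kK(X)$, every row of $X_{k+1}$ is an $\varepsilon$-noisy copy of a row of $X_k$. Thus $V(X_k)\le\zeta^{kd}V(X)$, which means that $V(X\cup\zeta^{-k}z_k)\le V(X)$. Letting $k\to\infty$ and using (A2) gives $V(X\cup z)=V(X)$.

Conversely, suppose points of $K(X)$ never add value. For any $\varepsilon$, the rows of $X$ and their $\varepsilon$-noisy copies lie in $K((1+\varepsilon)X)$. Hence $V(X\cup Z)\le V((1+\varepsilon)X)=(1+\varepsilon)^dV(X)$. $\square$

Call an origin-symmetric polytope with nonempty interior a *body*. For a $(d-1)$-dimensional polytope $E\subset\mathbb R^d$, let $\mathrm{cv}(E):=|\mathrm{conv}(E\cup\{0\})|$ be its cone volume.

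**Lemma 4 (Bodies with Prescribed Facets).** *Fix a body $L_0$, a $(d-1)$-dimensional polytope $E$ and $\varepsilon\in(0,1)$. There are a body $L$ and affine copies $E_1,\dots,E_k$ of $E$, each of diameter less than $\varepsilon$, such that:*

1. *$(1-\varepsilon)L_0\subseteq L\subseteq(1+\varepsilon)L_0$;*
2. *the $2k$ sets $\pm E_j$ lie in the relative interiors of distinct facets of $L$;*
3. *$2\sum_j\mathrm{cv}(E_j)\ge(1-\varepsilon)|L|$.*

***Proof.*** Approximate $L_0$ by a symmetric strictly convex set, and that set by a fine inscribed body $L$. All facets of $L$ then have diameter less than $\varepsilon$. Initially, no facet is marked.

By John's theorem, there is $\gamma=\gamma(E,d)>0$ such that the relative interior of any facet $C$ contains an affine copy $E'$ of $E$ with $\mathrm{cv}(E')\ge\gamma\,\mathrm{cv}(C)$. For an unmarked facet $C$, replace $L$ by
$$\mathrm{conv}\big(L\cup\pm(1+h)E'\big)$$
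with $h>0$ small. The new points strictly satisfy all facet inequalities other than those of $\pm C$, so all other facets are unchanged. The sets $\pm(1+h)E'$ become facets, and we mark them. Every new facet lies in $[1,1+h]\cdot C$ or its negative, so its diameter remains below $\varepsilon$.

In one round, do this for every pair of facets that is unmarked at the start of the round. With sufficiently small values of $h$, the total cone volume of unmarked facets is multiplied by at most $1-\gamma/2$, and $L$ changes as little as we wish. After finitely many rounds, this volume is below $\varepsilon|L|/2$. Shrink the marked facets slightly about interior points to obtain the $\pm E_j$. $\square$

***Proof of Theorem 3.*** The function $-|L(X)|$ satisfies (A1), (A2) and (A4). Adding $x$ raises it by the measure of $\{w\in L(X):|xw|>1\}$, which decreases as $X$ grows and vanishes if $x\in K(X)$. So $-1/\mathrm{PV}$ is admissible and optimally noise robust. Proposition 2 extends this to $-\mathrm{PV}^{-s}$ for all $s\ge1$.

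Now let $u$ be optimally noise robust with $s(u)\le1$. Every body equals $L(X)$ for some $X$, and $L(X')\subseteq L(X)$ is equivalent to $K(X)\subseteq K(X')$. By Lemma 1, the formula $\Phi(L(X)):=1/V(X)$ therefore defines a nondecreasing function on bodies. It satisfies $\Phi(TL)=|\det T|\,\Phi(L)$. By Proposition 2 with $\sigma=1$, for every symmetric slab $S$,
$$\Phi(L)-\Phi(L\cap S)\ge\Phi(M)-\Phi(M\cap S)\qquad\text{whenever }M\subseteq L.\tag{15}$$
Put $r(L):=\Phi(L)/|L|$. We show that $r(L_0)\ge r(M)$ for any two bodies $L_0$ and $M$.

*Step 1: Choosing a facet of $M$.* For a facet $E$ lying in $\{w:xw=1\}$, let $S_E(\delta):=\{w:|xw|\le1-\delta\}$ and
$$\Delta_E(\delta):=\Phi(M)-\Phi(M\cap S_E(\delta)).$$
These slabs intersect in $(1-\delta)M$. Summing over one facet from each opposite pair, (15) gives
$$\big(1-(1-\delta)^d\big)\Phi(M)\le\textstyle\sum_E\Delta_E(\delta).$$
Since $|M|=2\sum_E\mathrm{cv}(E)$, some facet $E$ satisfies
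$$\limsup_{\delta\to0}\Delta_E(\delta)/\delta\ge2d\,r(M)\,\mathrm{cv}(E).\tag{16}$$

Fix this $E$ and its normal $x$. Every vertex $w$ of $M$ outside $\pm E$ has $|xw|<1$, so it is a convex combination of a point of $\pm E$ and a point of $\ker x$. The set $E-E$ is a neighborhood of $0$ in $\ker x$. Hence, for some $R<\infty$,
$$M\subseteq\mathrm{conv}\big(E\cup-E\cup R(E-E)\big).\tag{17}$$

*Step 2: Placing copies of $M$ inside another body.* Apply Lemma 4 to $L_0$ and $E$ with $\varepsilon$ small. The affine bijection from $E$ to $E_j$ extends to an invertible linear map $T_j$, and $|\det T_j|=\mathrm{cv}(E_j)/\mathrm{cv}(E)$.

The set $R(E_j-E_j)$ lies within distance $R\varepsilon$ of the origin, hence in the interior of $L$. By (17), $T_jM\subseteq L$, and $T_jM$ meets no facet of $L$ except the two containing $\pm E_j$.

Let $S_j:=T_jS_E(\delta)$. This is the slab that moves those two facets inward by the factor $1-\delta$. For small $\delta$, we therefore have
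$$T_jM\subseteq L\cap S_1\cap\dots\cap S_{j-1}.$$
Intersect $L$ with $S_1,\dots,S_k$ in turn. By (15), step $j$ lowers $\Phi$ by at least $|\det T_j|\,\Delta_E(\delta)$. The final body contains $(1-\delta)L$, so
$$\big(1-(1-\delta)^d\big)\Phi(L)\ge\Delta_E(\delta)\sum_j\frac{\mathrm{cv}(E_j)}{\mathrm{cv}(E)}.$$
Divide by $\delta$ and use (16) and Lemma 4. This gives $r(L)\ge(1-\varepsilon)r(M)$. Monotonicity and scaling give $r(L)\le\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^dr(L_0)$. Letting $\varepsilon\to0$ proves $r(L_0)\ge r(M)$.

Thus $r$ is constant. Evaluating it at the cube $L(I)$ gives $V=\mathrm{PV}$.

*Step 3: Excluding $s(u)<1$.* Otherwise, pick $\sigma\in(s(u),1)$. By Proposition 2, $-|L(X)|^\sigma$ satisfies (A3). Since $d\ge2$, the cube has two different pairs of opposite corners. Choose two slabs that cut off disjoint neighborhoods of these pairs, each removing a fraction $\theta>0$ of the cube. Then (A3) requires
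$$2(1-\theta)^\sigma\le1+(1-2\theta)^\sigma,$$
which contradicts the strict concavity of $t\mapsto t^\sigma$. Hence $s(u)=1$. $\square$
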